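# Robust Decision Tree Relabeling, One Leaf at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a decision tree can be improved after training by changing the labels of its leaves. Vos and Verwer showed that the optimal labels are determined by a minimum vertex cover of a bipartite graph on the samples. Existing proofs argue in two directions: they bound the accuracy of every labeling, then assemble a labeling from the samples outside the cover and check that it is consistent. In this work we replace these steps by one equivalence. Each leaf contributes a complete bipartite graph, and both covering this graph and labeling the leaf amount to giving up one of its two sides. We also give a short proof that optimal labels can be found in polynomial time, which needs neither Kőnig's theorem nor the Hopcroft–Karp algorithm.

**Keywords:** Decision trees · Adversarial examples · Vertex cover

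## 1 Introduction

Without an adversary, labeling the leaves of a decision tree is easy: each sample lies in one leaf, and a majority vote in each leaf is optimal. An adversary can move a sample to several leaves, and the sample only counts as correct if all of them predict its class. The labels of different leaves therefore interact.

Vos and Verwer [11] solved this problem for binary classification. Their main theorem states that a minimum vertex cover of a graph of conflicting samples induces an optimal labeling, for arbitrary perturbation sets. They compute this cover in polynomial time with the Hopcroft–Karp algorithm [7] and Kőnig's theorem [8].

We simplify the proof by grouping the conflicts by leaf. The theorem then follows from the fact that a product of two sets is empty exactly when one of its factors is. Separately, we obtain the polynomial runtime by moving samples between leaves until a majority vote is optimal. Both proofs are self-contained.

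## 2 Background Information

### 2.1 Decision Trees Under Attack

We use the setting of [11]. There are $n$ samples with $m$ features and labels $y_i\in\{0,1\}$, and a fixed tree with leaves $\mathcal T_L$. Sample $i$ has an arbitrary set $S(i)$ of perturbed versions. We write $\mathcal T_L^{S(i)}$ for the set of leaves that contain a point of $S(i)$, and say that $i$ *reaches* these leaves.

A *labeling* $c$ gives each leaf $t$ a prediction $c_t\in\{0,1\}$. Its *error set* is

$$\mathrm{Err}(c)=\{i \mid c_t\ne y_i \text{ for some } t\in\mathcal T_L^{S(i)}\}.$$

The labeling is *optimal* if it maximizes the adversarial accuracy $1-|\mathrm{Err}(c)|/n$. A set $C$ of samples *induces* $c$ if $\mathrm{Err}(c)\subseteq C$, that is, if $c$ is robustly correct on all samples that remain after removing $C$.

The bipartite graph $G=(L,R,E)$ has sides $L=\{i\mid y_i=0\}$ and $R=\{i\mid y_i=1\}$. A pair $(u,v)\in L\times R$ is an edge if $u$ and $v$ reach a common leaf. A *vertex cover* is a set of samples that contains an endpoint of every edge.

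### 2.2 Vertex Covers and Robustness

Vertex covers and matchings of conflicting samples have been used for inference from corrupted inputs [3], for pruning training data [12,13] and for bounding adversarial accuracy [10]. The closest proofs to ours are that of Theorem 1 in [11] and that of the deterministic part of Theorem 3.2 of Zhang et al. [14], who treat general classifiers with several classes. We compare with both in Sect. 3.2.

### 2.3 Related Ideas in Combinatorial Optimization

Our ingredients are classical. Ebenegger, Hammer and de Werra [2] translate between maximizing pseudo-Boolean functions and finding stable sets in conflict graphs. In this translation a Boolean variable corresponds to a complete bipartite subgraph (see also [6]). We borrow that view, with leaf labels as the variables. Marathe and Ravi [9] give a related reduction from minimum satisfiability to vertex cover. That a vertex cover contains a whole side of each complete bipartite subgraph is folklore, recorded for instance in [1, Lemma 3.10].

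The algorithm in Sect. 3.1 uses the augmenting paths of Ford and Fulkerson [4], in a form close to the load balancing paths of Harvey et al. [5]. Certifying a classifier by one fixed attack follows the zero-sum game view of Feige, Mansour and Schapire [3].

## 3 Relabeling One Leaf at a Time

Consider the samples that are lost when leaf $t$ predicts $b$:

$$W_t(b)=\{i\mid i \text{ reaches } t \text{ and } y_i\ne b\}.$$

In this notation, the definitions of the edges and of the error set read

$$E=\bigcup_t W_t(1)\times W_t(0),\qquad \mathrm{Err}(c)=\bigcup_t W_t(c_t). \tag{1}$$

**Theorem 1 (Vos and Verwer [11]).** *A set of samples induces a labeling if and only if it is a vertex cover of $G$. The optimal labelings are exactly those induced by minimum vertex covers, and their number of errors is the size of such a cover.*

*Proof.* For every set $C$ of samples,

$$
\begin{aligned}
C\text{ is a vertex cover}
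&\iff \forall t:\ (W_t(1)\setminus C)\times(W_t(0)\setminus C)=\emptyset\\
&\iff \forall t\ \exists c_t\in\{0,1\}:\ W_t(c_t)\subseteq C\\
&\iff \exists c:\ \mathrm{Err}(c)\subseteq C.
\end{aligned}
$$

The first and last steps are (1), and the middle step says that a product is empty exactly when a factor is. So the vertex covers are the supersets of error sets, and the smallest vertex covers are the smallest error sets. □

The middle line also gives the labels. For any minimum vertex cover $C$, we can set $c_t=1$ if $W_t(1)\subseteq C$ and $c_t=0$ otherwise. In other words, a leaf predicts 0 when a sample of $L\setminus C$ reaches it, which is the robust relabeling of [11].

### 3.1 Polynomial Time by Majority Vote

This completes the proof of the main theorem. Vos and Verwer also show that for $l_\infty$ perturbations an optimal labeling can be computed in $\mathcal O(nmk+n^2k+n^{2.5})$ time, where $k=|\mathcal T_L|$. We now obtain this bound, without its last term, by an argument that never builds $G$.

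We discard samples that reach no leaf, as they are never errors. An *attack* $p$ places each sample $i$ in one leaf $p_i$ that it reaches. The *surplus* $d_t$ is the number of class 1 samples placed in leaf $t$ minus the number of class 0 samples placed there.

We record the possible moves in a directed multigraph $H_p$ on the leaves. For each leaf $t\ne p_i$ that sample $i$ reaches, we add an arc $p_i\to t$ if $y_i=1$, and an arc $t\to p_i$ if $y_i=0$. To *apply* this arc is to set $p_i\leftarrow t$. For either class, this transfers one unit of surplus from the tail of the arc to its head.

**Algorithm 1.** Relabeling by majority vote

1. Choose any attack $p$.
2. While $H_p$ has a simple path from a leaf of positive surplus to a leaf of negative surplus, apply all arcs of one such path.
3. Let $U$ consist of the leaves of positive surplus and all leaves to which they have a path in $H_p$. Set $c_t=1$ for $t\in U$ and $c_t=0$ otherwise.

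**Theorem 2.** *Given the sets $\mathcal T_L^{S(i)}$, Algorithm 1 finds an optimal labeling in $\mathcal O(n^2k)$ time.*

*Proof.* The arcs of one sample all share a tail or all share a head, so the arcs of a simple path move distinct samples. Applying them transfers one unit of surplus from the first leaf to the last, which lowers $\sum_t|d_t|$ by 2. This sum is initially at most $n$, so there are at most $n/2$ iterations. Since $H_p$ has $k$ vertices and at most $nk$ arcs, building and searching it takes $\mathcal O(nk)$ time.

At the end, no arc leaves $U$. Hence a class 1 sample placed in $U$ reaches only leaves in $U$, and a class 0 sample placed outside $U$ reaches only leaves outside $U$. This gives $\mathrm{Err}(c)=\{i\mid c_{p_i}\ne y_i\}$.

Moreover, $U$ contains every leaf of positive surplus and none of negative surplus. Each leaf therefore predicts a most frequent class among the samples placed in it. So for every labeling $c'$,

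$$|\mathrm{Err}(c)|=|\{i\mid c_{p_i}\ne y_i\}|\le|\{i\mid c'_{p_i}\ne y_i\}|\le|\mathrm{Err}(c')|. \qquad\square$$

For $l_\infty$ perturbations, both the leaves and the sets $S(i)$ are axis-aligned boxes. One traversal of the tree finds the leaf boxes in $\mathcal O(mk)$ time, and each of the $nk$ intersection tests takes $\mathcal O(m)$ time. The total runtime is thus $\mathcal O(nmk+n^2k)$. By Theorem 1 the algorithm also yields a minimum vertex cover of $G$, namely $\mathrm{Err}(c)$.

### 3.2 Comparison with Earlier Proofs

The proofs in [11] and [14] work sample by sample. They first show that two conflicting samples cannot both be correct. For the converse, they let each retained sample write its class on everything that it reaches. This requires a check that overlapping writes agree, and a default label wherever nothing was written. In our proof of Theorem 1 each leaf chooses its own label once, so the labeling is complete and well defined by construction. Every step is reversible, so no separate converse is needed.

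The earlier proofs are themselves only a paragraph long, and the saving in Theorem 1 is accordingly a matter of a few steps. The saving is larger for the polynomial runtime. There, [11] relies on Kőnig's theorem and on the correctness and phase analysis of Hopcroft–Karp, all of which the proof of Theorem 2 replaces.

## 4 Conclusions

We proved the robust relabeling theorem by observing that a vertex cover and a labeling make the same choice at every leaf: which class to give up. Like the original, the proof applies to arbitrary perturbation sets and to every minimum vertex cover. We also showed that an optimal labeling is a majority vote against one suitable attack, with ties settled by a graph search, which gives the polynomial runtime directly.

## References

1. Cohen-Addad, V., Habib, M., de Montgolfier, F.: Algorithmic aspects of switch cographs. arXiv:1310.1012 (2013)
2. Ebenegger, C., Hammer, P.L., de Werra, D.: Pseudo-Boolean functions and stability of graphs. Ann. Discrete Math. **19**, 83–98 (1984)
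3. Feige, U., Mansour, Y., Schapire, R.E.: Learning and inference in the presence of corrupted inputs. In: Conference on Learning Theory. PMLR (2015)
4. Ford, L.R., Fulkerson, D.R.: Flows in Networks. Princeton University Press (1962)
5. Harvey, N.J.A., Ladner, R.E., Lovász, L., Tamir, T.: Semi-matchings for bipartite graphs and load balancing. J. Algorithms **59**(1), 53–78 (2006)
6. Hertz, A.: On the use of Boolean methods for the computation of the stability number. Discrete Appl. Math. **76**, 183–203 (1997)
7. Hopcroft, J.E., Karp, R.M.: An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. SIAM J. Comput. **2**(4), 225–231 (1973)
8. Kőnig, D.: Gráfok és mátrixok. Mat. Fiz. Lapok **38**, 116–119 (1931)
9. Marathe, M.V., Ravi, S.S.: On approximation algorithms for the minimum satisfiability problem. Inf. Process. Lett. **58**(1), 23–29 (1996)
10. Vos, D., Verwer, S.: Robust optimal classification trees against adversarial examples. In: AAAI Conference on Artificial Intelligence (2022). arXiv:2109.03857
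11. Vos, D., Verwer, S.: Adversarially robust decision tree relabeling. In: ECML PKDD 2022. LNAI, vol. 13715, pp. 203–218. Springer (2023)
12. Wang, Y., Jha, S., Chaudhuri, K.: Analyzing the robustness of nearest neighbors to adversarial examples. In: International Conference on Machine Learning, pp. 5133–5142. PMLR (2018)
13. Yang, Y.Y., Rashtchian, C., Wang, Y., Chaudhuri, K.: Robustness for non-parametric classification: a generic attack and defense. In: International Conference on Artificial Intelligence and Statistics, pp. 941–951. PMLR (2020)
14. Zhang, Y., Zhu, Y., Yang, Y., He, P.: Countable conflict hypergraphs characterize hidden-seed randomized multiclass robustness. arXiv:2612.11274 (2026)
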